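# The Optimal Dither for One-Bit Clustering of Sub-Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Yang showed that a two-component sub-Gaussian mixture can be clustered exactly from uniformly dithered signs, at the cost of a factor $2\log(np)$ in squared separation. We determine the smallest cost that an entrywise one-bit quantizer can achieve for non-spiky centers. When all samples are quantized by the same randomized rule, the cost is exactly $3$. It is attained by the same algorithm with an Epanechnikov dither. If the clusters are balanced, the cost falls to $2.494\ldots$ and is attained by a one-sided dither, although the model is symmetric. If the decoder knows the dithers, the cost is $4/(\pi^2-8)=2.139\ldots$. The lower bounds apply to all estimators, and the thresholds are sharp throughout $\log n\ll p\le e^{o(n)}$. The upper bounds use only the variance of the noise, not its tails.

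## 1 Introduction

Cheap sensors and narrow links may force each measurement to be reduced to one bit before analysis begins. The usual method is to add a random dither and keep the sign. In covariance estimation [4], mean estimation [1] and clustering [3], the dither is uniform on an interval containing nearly all the data. The rescaled bit is then an almost unbiased copy of the measurement. Clustering, however, needs only the labels, which suggests a question:

*Which dither is best for clustering, and how much separation does the best one need?*

We answer it for the model of Chen and Yang [3],
$$X_i=\eta_i\theta+\varepsilon_i\in\mathbb R^p,\qquad i=1,\dots,n .$$
The center $\theta$, the labels $\eta\in\{-1,1\}^n$ and the law of the $\sigma$-sub-Gaussian noise are all unknown. The loss $\ell(\hat\eta,\eta)$ is the fraction of wrong labels, minimized over a global sign. Exact recovery means $\hat\eta=\pm\eta$.

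The two closest results are expressed through
$$r_{n,\lambda}^2=\frac{\|\theta\|_2^4/\lambda^4}{\|\theta\|_2^2/\lambda^2+p/n},\qquad T=\Big(1+\sqrt{1+\frac{2p}{n\log n}}\Big)\log n .$$
Note that
$$T^2=2(T+p/n)\log n. \tag{1.1}$$
For unquantized Gaussian data, Ndaoud [14] proved that the optimal misclassification rate is $\exp(-(1+o(1))r_{n,\sigma}^2/2)$ and that the exact recovery threshold is $\|\theta\|_2^2=\sigma^2T$. Chen and Yang use the dither ${\rm Unif}[-\lambda,\lambda]$ with $\lambda^2\approx2\sigma^2\log(np)$, and obtain the same guarantees with $\lambda$ in place of $\sigma$. They also show that undithered signs can fail completely. Their lower bound concerns their particular quantizer and does not match when $p\gg n\|\theta\|_2^2/\lambda^2$.

We show that the threshold under the best quantizer is $K\sigma^2T$, with $K$ as follows.

| Setting | $K$ | Optimal dither | Extremal noise |
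|---|---|---|---|
| I. Hidden dither, arbitrary labels | $3$ | Epanechnikov, (2.2) | uniform |
| II. Hidden dither, balanced labels | $2.494\ldots$ | one-sided, (2.3) | truncated Laplace |
| III. Known dither, arbitrary labels | $4/(\pi^2-8)$ | trigonometric, (2.4) | cosine |

The shape of the dither matters as well as its width: a uniform dither of any fixed width costs at least $6$ (Remark 3.2).

Quantizer design by Fisher information is well studied for scalar estimation [2, 11, 12, 16]. There the noise law is typically known and the worst case is over the location. That literature contains the fact that the cosine law equalizes the information of all thresholds [2], and the observation that asymmetric thresholds can help under symmetric noise [6]. Jiang, Gao and Cai [10] find the best known random threshold for unbiased compression. Our worst case is over the noise, as in Huber's theory [9]. The parabola in Setting I is familiar from the variance-constrained extremal problems of [5, 8]. To our knowledge, the three thresholds and the dithers (2.3) and (2.4) are new.

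**Notation.** $Y_{ij}$ is entry $j$ of the vector $Y_i$, and $Y=[Y_1,\dots,Y_n]$. For matrices, $\|\cdot\|$ is the operator norm and $H(\cdot)$ sets the diagonal to zero. The all-ones vector is $\mathbf 1$, and $Z$ is a standard normal variable. A variable $W$ has *proxy* $w$ if $\mathbb Ee^{tW}\le e^{wt^2/2}$ for all $t$. Limits are taken as $n\to\infty$.

**Overview.** Section 2 gives the dithers and their guarantees, Section 3 the lower bounds, and Section 4 some open questions. Proofs are in the appendices.

## 2 Main Results

The noise assumption is that of [3].

**Assumption 2.1.** The vectors $\varepsilon_i$ are i.i.d. Their entries are independent and symmetric, with proxy $\sigma^2$. Different coordinates may have different laws.

**Assumption 2.2.** We have $p/\log n\to\infty$, $\log p=o(n)$ and $\|\theta\|_\infty\le b\sigma$. Here $b=b_n\to0$ is any sequence with $b\ge\max\{(T/p)^{1/4},n^{-1/2}\}$.

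Such sequences exist because $p/\log n\to\infty$ implies $T/p\to0$.

A *quantizer* is a measurable function $\psi:\mathbb R\to[-1,1]$. On input $x$ it outputs a random sign with mean $\psi(x)$. Dithering by $\tau$ is the case $\psi(x)=\mathbb E\,{\rm sign}(x+\tau)$. Each entry $X_{ij}$ passes independently through a quantizer $\psi_{ij}$ and yields a bit $\dot X_{ij}$. The quantizers may depend on $(n,p,\sigma)$. The estimator sees the bits and knows the quantizers.

- **Setting I.** $\psi_{ij}=\psi_j$ is nonrandom and the same for all samples. The labels are arbitrary.
- **Setting II.** The quantizers are as in Setting I, and $|\mathbf 1^T\eta|\le bn$.
- **Setting III.** $(\psi_{ij})$ is any array, possibly random but independent of the data. The labels are arbitrary.

Settings I and II contain all i.i.d. dithers hidden from the estimator. Setting III contains dithers revealed to it.

To define the constants, let $0\le u<1$ and let $W_u$ have density $\frac12e^{-u|x|}$ on $|x|\le A_u$. Here $A_u=-u^{-1}\log(1-u)$ and $A_0=1$. The variance of $W_u$ is $v(u)=u^{-2}\int_0^1\log^2(1-uy)\,dy$. Put
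$$K_1=3,\qquad \frac1{K_2}=\max_{0\le u<1}(1-u^2)v(u),\qquad K_3=\frac4{\pi^2-8}. \tag{2.1}$$
Let $u_*$ be a maximizer. Numerically, $u_*\approx0.453$ and $K_2=2.494\ldots$.

All three schemes use $\dot X_{ij}={\rm sign}(X_{ij}+\tau_{ij})$ with i.i.d. dithers. In Setting I, $\tau/\sigma$ has density
$$g_1(x)=\tfrac{\sqrt3}4\big(1-x^2/3\big)_+ . \tag{2.2}$$
In Setting II, put $\gamma_*=v(u_*)^{-1/2}$, $\beta=u_*/\gamma_*$ and $a=\gamma_*A_{u_*}$. Then $\tau/\sigma$ has density
$$g_2(x)=\frac{2}{\gamma_*(a^2-1)}\int_x^a ye^{-\beta(y-x)}\,dy,\qquad 0\le x\le a. \tag{2.3}$$
In Setting III, put $\sigma_0^2=\pi^2/4-2=1/K_3$. Then $\tau=(\sigma/\sigma_0)\phi$, where $\phi$ has density
$$g_3(x)=\frac{\pi/2-\cos x-x\sin x}{2\sigma_0^2},\qquad |x|\le\pi/2. \tag{2.4}$$

The decoder is the variant of Lloyd's algorithm in [14, 3]; see also [13]. For a symmetric matrix $G$, the procedure ${\rm Lloyd}(G)$ starts from the signs of a leading eigenvector and applies $z\mapsto{\rm sign}(Gz)$ a total of $\lceil3\log_4n\rceil$ times.

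**Algorithm 1** (with a small parameter $\zeta>0$).

1. In Settings I and II let $Y_{ij}=\dot X_{ij}$. In Setting III let
$$Y_{ij}=\frac{\dot X_{ij}-\sin\phi_{ij}}{\cos\phi_{ij}}\ \text{ if }|\phi_{ij}|\le\frac\pi2-\zeta,\qquad Y_{ij}=0\ \text{ otherwise}.$$
2. In Setting I, return ${\rm Lloyd}(H(Y^TY))$.
3. Otherwise, set aside $\lceil\sqrt{n\log p}\,\rceil$ pilot samples and compute the sample variance $\hat v_j$ of each coordinate. Divide coordinate $j$ of the remaining samples by $\sqrt{\hat v_j+\zeta}$, and let $G$ be their Gram matrix with zero diagonal.
4. In Setting II, replace $G$ by $\mathcal C(G)=G-H(\mathbf 1w^T+w\mathbf 1^T)$, with $w$ chosen so that all row sums vanish. This is the U-centering of [15].
5. Run ${\rm Lloyd}(G)$. Repeat with a disjoint pilot set, align the two outputs by majority on their common samples, and use the second output to label the first pilot set.

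### 2.1 Recovery Guarantees

**Theorem 2.1 (Partial recovery).** *In Setting $k\in\{1,2,3\}$, put $\lambda^2=K_k\sigma^2$. Suppose that Assumptions 2.1 and 2.2 hold and that $r_{n,\lambda}\to\infty$. For each $\epsilon>0$ and each fixed $\zeta$ small enough in terms of $\epsilon$, Algorithm 1 satisfies*
$$\mathbb P\Big(\ell(\hat\eta,\eta)\le\exp\big(-(1-\epsilon)r_{n,\lambda}^2/2\big)\Big)\to1 .$$
*The conclusion remains true if the proxy condition is weakened to $\mathbb E\varepsilon_{ij}^2\le\sigma^2$.*

**Corollary 2.1 (Exact recovery).** *Under the same assumptions, if*
$$\|\theta\|_2^2\ge(1+\epsilon)K_k\sigma^2T$$
*and $\zeta$ is small enough, then $\mathbb P(\hat\eta=\pm\eta)\to1$.*

Indeed, (1.1) gives $r_{n,\lambda}^2\ge2(1+\epsilon)\log n$. Theorem 2.1, applied with a smaller $\epsilon$, then gives $\ell<1/n$.

**Remark 2.1.** In Setting I the decoder is that of [3], and only the dither has changed. At the threshold, our condition on $\|\theta\|_\infty$ amounts to $\mu^2T\to0$, where $\mu=\|\theta\|_\infty/\|\theta\|_2$ is the spikiness. This is slightly stronger than the condition $\mu^2T\le0.99$ of [3, Corollary 2.1].

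**Remark 2.2.** To see why asymmetry helps, replace a symmetric dither $\tau$ by $|\tau|$. The odd part of $\psi$ carries the signal and is unchanged. The bit becomes biased, so its variance drops. The bias depends on the unknown noise and must be removed using the data. This works for balanced clusters, but it can be impossible when one cluster is a single point.

### 2.2 Technical Overview

For a noise law $F$, define
$$M_{\psi,F}(t)=\mathbb E_{\varepsilon\sim F}\,\psi(t+\varepsilon),\qquad I_{\psi,F}(t)=\frac{M_{\psi,F}'(t)^2}{1-M_{\psi,F}(t)^2},$$
with $0/0=0$. Thus $I_{\psi,F}$ is the Fisher information of one bit about a shift.

**(A) A quadratic certificate.** Each dither is chosen so that a linear combination of the slope and a moment of the output dominates a concave parabola in the noise. Taking expectations bounds the information using only $\mathbb E\varepsilon^2\le\sigma^2$. The bits need not be unbiased for the data, because symmetry already places the two cluster means at opposite displacements from a common offset.

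**(B) From information to clustering.** After rescaling, the data have independent bounded entries of variance at most one. Lemma C.1 analyzes Lloyd's algorithm for such data, following the scheme of [14]. Since the center is not spiky, Bernstein's inequality gives an exponent governed by the variance.

## 3 Minimax Lower Bound

**Theorem 3.1 (Minimax lower bound).** *Let $n,p,b$ be as in Assumption 2.2, and fix $\epsilon\in(0,1)$ and $k\in\{1,2,3\}$. For any quantizers allowed in Setting $k$ and any estimator,*
$$\inf\ \mathbb P(\hat\eta=\pm\eta)\to0 .$$
*The infimum is over noise satisfying Assumption 2.1, labels allowed in Setting $k$, and centers with*
$$\|\theta\|_\infty\le b\sigma,\qquad\|\theta\|_2^2\ge(1-\epsilon)K_k\sigma^2T .$$

**Remark 3.1.** The theorem covers non-monotone quantizers and the regime $p\gg n\log n$. Its proof also shows that balanced labels do not lower $K_3$. Nor do they lower the constant $3$ if the dither is symmetric. The gain in Setting II therefore requires asymmetry.

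**Remark 3.2.** Let $\sigma=1$ and fix a dither ${\rm Unif}[-\lambda,\lambda]$. For noise with a density, $I(0)=\mathbb P(|\varepsilon|<\lambda)^2/\lambda^2$. Put total mass $q=\min_{k\ge0}(2k-1)!!/\lambda^{2k}$ symmetrically on $\pm\lambda$, and the rest at zero. Comparison of moments shows that this law has proxy $1$.

We claim that $(1-q)/\lambda<1/\sqrt6$. This is clear if $\lambda^2\ge6$. Otherwise the minimum is attained at some $k\le3$. For $k=1,2,3$, the suprema of $(1-(2k-1)!!\lambda^{-2k})/\lambda$ are $\frac23\,3^{-1/2}$, $\frac45\,15^{-1/4}$ and $\frac67\,105^{-1/6}$, all below $1/\sqrt6$.

Now move the atoms slightly outward, reduce their mass slightly, and add a small Gaussian. Lemma C.2 then shows that this dither costs a factor of at least $6$.

*Overview of the proof.* Lemma C.2 turns a bound $I\le J$ into the necessary condition $\|\theta\|_2^2\ge(1-o(1))T/J$. Below that level, replacing a random sample by pure noise is undetectable even when all labels are given.

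It remains to find noise with little information. If the noise has density $f$, then
$$uM(0)+\gamma M'(0)\le\int|uf-\gamma f'|. \tag{3.1}$$
Setting I uses this with $u=0$. Setting II uses one pair $(u,\gamma)$ determined by the quantizer. Setting III uses all pairs at once. A separate construction rules out asymmetric quantizers in Setting I.

## 4 Conclusion

The logarithmic loss in one-bit clustering comes from the choice of dither. The best dither reduces it to an explicit constant, which depends on whether the clusters are balanced and whether the dither is known.

Our results are asymptotic and require $\sigma$ to be known. The lower bounds concern entrywise quantizers, so they do not apply to encoders that mix coordinates, such as the Haar preprocessing in [3]. We have not determined the best dither for spiky centers, for $p=O(\log n)$, or for intermediate cluster proportions.

## A Proof of Theorem 2.1 (Partial Recovery)

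By scaling, take $\sigma=1$ in Settings I and II, and $\sigma=\sigma_0$ in Setting III. Let $y(x)$ be the odd part of $x\mapsto\mathbb E[Y_{ij}\mid X_{ij}=x]$, and write $\varepsilon$ for a noise entry in coordinate $j$. Symmetry of $\varepsilon$ gives
$$\mathbb EY_{ij}=c_j+\eta_im_j,\qquad m_j=\int_0^{\theta_j}\mathbb E\,y'(t+\varepsilon)\,dt. \tag{A.1}$$
In Settings I and III the conditional mean is odd, so $c_j=0$.

### Step 1. The Epanechnikov dither

Here $y'=2g_1$, so
$$\mathbb E\,y'(t+\varepsilon)\ge\frac{\sqrt3}2\Big(1-\frac{1+t^2}3\Big)=\frac{1-t^2/2}{\sqrt3}.$$
Thus $\|m\|_2^2\ge(1-b^2)\|\theta\|_2^2/3$ and $\|m\|_\infty=O(b)$. Lemma C.1 proves the theorem in Setting I.

In the other settings we will find $s_j\ge s_0$ and $v_j\ge0$ such that, for large $n$,
$$m_j=(s_j+O(\zeta))\theta_j,\qquad {\rm Var}\,Y_{ij}=v_j+O(\zeta),\qquad v_j\le\lambda^2s_j^2. \tag{A.2}$$
Both $s_0>0$ and the implied constants are absolute.

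### Step 2. The one-sided dither

For $x\ge0$ put
$$\bar G(x)=\frac1{\gamma_*(a^2-1)}\int_0^\infty e^{-\beta z}\big(a^2-(x+z)^2\big)_+\,dz .$$
Then $-\bar G'=g_2$ and $\bar G(a)=0$. The variable $\gamma_*|W_{u_*}|$ has density $e^{-\beta z}/\gamma_*$ on $[0,a]$ and second moment $1$. Hence $\bar G(0)=1$, and $g_2$ is a density. Integration by parts gives
$$\gamma_*g_2(x)+u_*\bar G(x)=\frac{(a^2-x^2)_+}{a^2-1}. \tag{A.3}$$

The quantizer has even part $\bar G(|x|)$, and $y'(x)=g_2(|x|)$. Both functions are Lipschitz. So the first two claims of (A.2) hold with
$$s_j=\mathbb Eg_2(|\varepsilon|),\qquad v_j=1-h^2,\qquad h=\mathbb E\bar G(|\varepsilon|)\in[0,1].$$
By (A.3), $\gamma_*s_j\ge1-u_*h\ge1-u_*$. Since $(1-uh)^2-(1-u^2)(1-h^2)=(u-h)^2$, we obtain
$$s_j^2\ge(1-u_*^2)v(u_*)\,v_j=v_j/K_2 .$$

### Step 3. The known dither

Here $\lambda=1$. We have $g_3'(x)=-x\cos x/(2\sigma_0^2)$, and $g_3$ vanishes to second order at $\pm\pi/2$. In particular, $g_3/\cos^2$ is bounded.

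First take $\zeta=0$, and let $q(x)=\mathbb E[Y_{ij}^2\mid X_{ij}=x]$. On $(-\pi/2,\pi/2)$,
$$y'(x)=\frac{2g_3(x)}{\cos x},\qquad q'(x)=\frac{4g_3(x)\sin x}{\cos^2x},$$
and both vanish outside this interval. So $y'$ and $q$ are even, bounded and Lipschitz. Inside the interval,
$$(2y'-q)'=4g_3'/\cos x=-2x/\sigma_0^2 .$$
Also,
$$q(\pi/2)=\int g_3\,(2\sec^2-1)=-2\int g_3'\tan\ -1=2/\sigma_0^2-1 .$$
Since $\pi^2/4=\sigma_0^2+2$, it follows that
$$2y'(x)-q(x)=2-\min\{x^2,\pi^2/4\}/\sigma_0^2 .$$
Put $s_j=\mathbb Ey'(\varepsilon)$ and $v_j=\mathbb Eq(\varepsilon)$. Then $2s_j-v_j\ge1$, so $s_j\ge1/2$ and $s_j^2\ge v_j$.

Truncation at $\pi/2-\zeta$ changes $y'$ and $q$ uniformly by $O(\zeta)$ and makes $Y_{ij}$ bounded. This proves (A.2).

### Step 4. Rescaling

We have $m_j=O(b)$, and ${\rm Var}\,Y_{ij}$ changes with the label by $O(b)$. The pilot size is $\gg\log p$. Hoeffding's inequality and a union bound therefore give $\max_{i,j}|\hat v_j-{\rm Var}\,Y_{ij}|\le\zeta$ with probability tending to one.

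Condition on such a pilot sample. The remaining $(1-o(1))n$ rescaled samples have independent bounded entries of variance at most $1$. Their signal vector has entries $o(1)$. By (A.2), its squared norm is
$$\sum_j\frac{m_j^2}{\hat v_j+\zeta}\ge(1-O(\zeta))\frac{\|\theta\|_2^2}{\lambda^2}.$$
In Setting II their labels still sum to $o(n)$.

By Lemma C.1, each run has error at most $\exp(-(1-O(\zeta))r_{n,\lambda}^2/2)$ with probability tending to one. Both errors then tend to zero, so the alignment is correct and the errors at most add. ∎

## B Proof of Theorem 3.1 (Minimax Lower Bound)

Take $\sigma=1$. Call a law *$\kappa$-smooth* if it is the law of an independent sum $\varepsilon'+\sqrt\kappa Z$, where $\varepsilon'$ is symmetric with proxy $1-\kappa$. Call it *smooth* if this holds for some $\kappa>0$. The property persists when $\kappa$ decreases. Smooth laws therefore form a convex set, and they satisfy Assumption 2.1.

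### Step 1. Quantizers with constant even part

*If the even part of $\psi$ is constant a.e., then $\inf_{F\ \rm smooth}I_{\psi,F}(0)\le1/3$.*

Let $h$ be the constant. Then $M(0)=h$ and $|\psi-h|\le1-|h|$ a.e. Take $\varepsilon'$ uniform with variance $1-\kappa$, which is allowed by Lemma C.3. The smoothed density has $\int|f'|\le(3(1-\kappa))^{-1/2}$. For $|h|<1$ this gives
$$I(0)\le\frac{(1-|h|)^2}{3(1-\kappa)(1-h^2)}\le\frac1{3(1-\kappa)} .$$
For $|h|=1$ the information is zero.

### Step 2. Arbitrary quantizers

*For every $\psi$, $\inf_{F\ \rm smooth}I_{\psi,F}(0)\le1/K_2$.*

Suppose that $I_{\psi,F}(0)\ge J>1/K_2$ for all smooth $F$. The pairs $(M(0),M'(0))$ form a convex set that misses the open ellipse $\{(h,s):h^2+s^2/J<1\}$. By separation, there are $u,\gamma$ with $u^2+J\gamma^2=1$ such that
$$uM(0)+\gamma M'(0)\ge1\quad\text{for all smooth }F .$$
Positive information implies $|M(0)|<1$, so $|u|<1$. By (3.1), $\int|uf-\gamma f'|\ge1$ for every smooth density $f$. As $f$ is even, we may assume $u\ge0$ and $\gamma>0$ in this last inequality.

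By Lemma C.3, $\gamma W_u$ has proxy $\gamma^2/(K_2(1-u^2))=1/(K_2J)<1$. Choose $\gamma'>\gamma$ so that $\gamma'W_u$ still has proxy below $1$, and let $f_0$ be its density.

The signed measure $uf_0-\gamma f_0'$ has the nonnegative density $u\big(1+\frac\gamma{\gamma'}{\rm sign}\,x\big)f_0(x)$, of total mass $u$. It also has two endpoint atoms, each of absolute mass $\gamma(1-u)/(2\gamma')$. Its total variation is therefore
$$u+(1-u)\gamma/\gamma'<1 .$$
Convolution with a small Gaussian gives a smooth law and does not increase the total variation. This is a contradiction.

### Step 3. One noise law for all quantizers

*For each $\kappa\in(0,1)$ there is a $\kappa$-smooth $F$ with $I_{\psi,F}(t)\le1/((1-\kappa)K_3)$ for all $\psi$ and $t$.*

Let $W$ have density $\frac12\cos x$ on $[-\pi/2,\pi/2]$. It has proxy $\sigma_0^2$, because
$$\mathbb Ee^{tW}=\frac{\cosh(\pi t/2)}{1+t^2}=\prod_{k\ge1}\Big(1+\frac{t^2}{(2k+1)^2}\Big)\le e^{(\pi^2/8-1)t^2}.$$
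For this noise, any quantizer and any angle $\alpha$,
$$M(0)\sin\alpha+M'(0)\cos\alpha=\frac12\int_{-\pi/2}^{\pi/2}\psi(x)\sin(x+\alpha)\,dx\le1 .$$
Hence $M(0)^2+M'(0)^2\le1$, that is, $I(0)\le1$. Shifts and independent added noise can be absorbed into $\psi$. Taking $\varepsilon'=\sqrt{1-\kappa}\,W/\sigma_0$ proves the claim.

### Step 4. Uniformity in the quantizer

The quantizers form the unit ball of $L^\infty(\mathbb R)$, which is weak-$*$ compact. Fix a smooth $F$. Since $f,f'\in L^1$, both $M$ and $M'$ are jointly continuous in $(\psi,t)$.

Moreover, $M'(t)=\kappa^{-1/2}\mathbb E[(\psi(t+\varepsilon)\pm1)Z]$ for either sign. Hölder's inequality gives $|M'|\le C_\kappa(1-|M|)^{3/4}$. So $I$ is jointly continuous too, including where $|M|=1$.

Fix a small $c>0$, and for $k\in\{1,2\}$ let $J=1/K_k+c$. Consider two properties of $(\psi,t)$:

- **(a)** $I_{\psi,F}(t)<J$ for some smooth $F$.
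- **(b)** $M_{\psi,F_0}(t)<h<M_{\psi,F_1}(t)$ for some number $h$ and centered Gaussian laws $F_0,F_1$ with variances in $(0,1]$.

For $k=2$, every $\psi$ satisfies (a) at $t=0$ by Step 2.

For $k=1$, suppose (b) fails at $t=0$. Then $\mathbb E\psi(sZ)$ is constant on $0<s\le1$. By uniqueness of Laplace transforms, the even part of $\psi$ is constant a.e., and Step 1 gives (a).

Each property persists, with the same witnesses, in a neighborhood of $(\psi,0)$. A finite subcover yields a $\kappa>0$, independent of $n$, with the following property. Every $\psi$ satisfies (a) on all of $|t|\le\kappa$ with a single $\kappa$-smooth law, or, only when $k=1$, satisfies (b) there with fixed witnesses.

### Step 5. Hiding a one-point cluster

In Setting I, suppose that at least $cp$ coordinates satisfy (b) on $|t|\le\kappa$. On the other coordinates, set $\theta_j=0$ and use standard Gaussian noise. On these coordinates we take $\theta_j=\pm\delta$ with $\delta^2=3T/(cp)$. Then $\|\theta\|_2^2\ge3T$, and $\delta\le\min\{b,\kappa\}$ for large $n$.

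Fix such a coordinate and put $F_\alpha=(1-\alpha)F_0+\alpha F_1$. The functions $L_\pm(\alpha)=M_{\psi_j,F_\alpha}(\pm\delta)$ are affine and increasing. They equal $h$ at points $\alpha_\pm\in(0,1)$.

Under either choice $(\theta_j,F)=(\pm\delta,F_{\alpha_\pm})$, a sample with label $+1$ produces a bit of mean $h$. A sample with label $-1$ produces a bit whose mean differs from $h$ by
$$L_-(\alpha_+)-L_-(\alpha_-)\qquad\text{or}\qquad L_+(\alpha_-)-L_+(\alpha_+),$$
respectively. These numbers have opposite signs or both vanish. Randomize between the two choices so that the difference averages to zero, independently across coordinates.

Give label $-1$ to one uniformly random sample and $+1$ to the rest. Within each coordinate, all $n$ bits are now i.i.d. The data are independent of the exceptional index, so every estimator succeeds with probability at most $1/n$.

### Step 6. Completing the proof

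In the remaining case of Setting I, and always in Setting II, some $p'\ge(1-c)p$ coordinates satisfy (a) on $|t|\le\kappa$. Set $\theta_j=0$ elsewhere and apply Lemma C.2 to these coordinates. Replacing $p$ by $p'$ multiplies $T$ by at least $1-c$.

In Setting III, use the law of Step 3 with $\kappa$ so small that $I\le J:=1/K_3+c$. Neither this law nor the prior of Lemma C.2 depends on the quantizers. We may therefore condition on the array and apply the lemma.

In each case the average success probability tends to zero. With probability tending to one, the prior satisfies $\|\theta\|_2^2\ge(1-c)^3T/J$, which exceeds $(1-\epsilon)K_kT$ for small $c$. The event $|\mathbf 1^T\eta|\le\sqrt n$ has probability bounded away from zero. Conditioning on these two events proves the theorem. ∎

## C Technical Lemmas

**Lemma C.1 (Lloyd's algorithm).** *Let $Y=m\eta^T+R\in\mathbb R^{p\times n}$. Suppose the entries of $R$ are independent, centered, bounded by a constant $B$, and of variance at most $1$. Put $D=\|m\|_2^2$ and $r^2=D^2/(D+p/n)$. Assume $p,r\to\infty$, $\log p=o(n)$ and $\|m\|_\infty\to0$.*

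*For every $\epsilon>0$, ${\rm Lloyd}(H(Y^TY))$ has loss at most $e^{-(1-\epsilon)r^2/2}$ with probability tending to one. If $\mathbf 1^T\eta=o(n)$, the same holds for ${\rm Lloyd}(\mathcal C(H(Y^TY)))$, even after a common vector is added to all samples.*

*Proof.* Let $G=H(Y^TY)$ and fix a small $\gamma>0$.

*Operator norm.* For a unit vector $x$, $\|Rx\|_2^2$ is a sum of $p$ independent sub-exponential variables. Bernstein's inequality and a $1/4$-net give $\|R^TR-\mathbb ER^TR\|=O_P(n+\sqrt{np})$. Also, $\mathbb ER^TR$ is diagonal, $\|H(A)\|\le2\|A\|$, and $\mathbb E\|R^Tm\|_2^2\le nD$. Since $r^2\le\min\{D,nD^2/p\}$,
$$\|G-D\eta\eta^T\|=O_P\big(D+n\sqrt D+n+\sqrt{np}\big)=o_P(nD). \tag{C.1}$$

*Margins.* For $z\in\{\eta,\mathbf 1\}$ write
$$a_i=\frac1n\sum_{l\ne i}z_lY_l=\alpha_im+e_i,\qquad \alpha_i=\frac1n\sum_{l\ne i}z_l\eta_l,\qquad e_i=\frac{Rz-z_iR_i}n .$$
The variable $\|Rz/n\|_2^2$ has mean at most $p/n$ and variance $O(p/n^2)$. Further, $\|R_i\|_2\le B\sqrt p$ and $|\langle m,e_i\rangle|\le\|R^Tm\|_2/\sqrt n$. Hoeffding's inequality gives $\|Rz/n\|_\infty=o_P(1)$. Thus, uniformly in $i$,
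$$\langle m,e_i\rangle=o_P(D),\qquad\|a_i\|_2^2\le(1+o_P(1))(D+p/n),\qquad\|a_i\|_\infty=o_P(1),$$
and
$$(Gz)_i/n=\eta_i\alpha_iD+\langle R_i,a_i\rangle+o_P(D).$$

Call $i$ *bad* if $|\langle R_i,a_i\rangle|>(1-2\gamma)D$ for one of the two choices of $z$. The vector $a_i$ is independent of $R_i$. When $\|a_i\|_2^2\le(1+\gamma)(D+p/n)$ and $B\|a_i\|_\infty\le\gamma$, Bernstein's inequality bounds the conditional probability of this deviation by $2e^{-(1-O(\gamma))r^2/2}$. By Markov's inequality, the number of bad indices satisfies
$$k_*\le ne^{-(1-O(\gamma))r^2/2}$$
with probability tending to one. All other indices satisfy
$$\eta_i(G\eta)_i\ge(2\gamma-o_P(1))nD \tag{C.2}$$
and $|(G\mathbf 1)_i|\le3nD$.

*Centering.* The vector defining $\mathcal C(G)$ is uniquely given by
$$w=\frac1{n-2}\Big(G\mathbf 1-\frac{\mathbf 1^TG\mathbf 1}{2n-2}\mathbf 1\Big).$$
Adding a common vector to the samples changes $G$ by a matrix of the form $H(\mathbf 1x^T+x\mathbf 1^T)$. It therefore leaves $\mathcal C(G)$ unchanged.

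If $\mathbf 1^T\eta=o(n)$, then (C.1) gives $\|G\mathbf 1\|_2=o_P(n^{3/2}D)$ and $\|w\|_2=o_P(\sqrt nD)$. So (C.1) holds for $\mathcal C(G)$. At indices that are not bad we have $w_i=O(D)$, and centering changes $(G\eta)_i$ by
$$-w^T\eta-w_i(\mathbf 1^T\eta-2\eta_i)=o_P(nD).$$
So (C.2) holds for $\mathcal C(G)$ too.

*Iteration.* Write the matrix in use as $D\eta\eta^T+E$. With probability tending to one, $\|E\|\le\gamma nD/8$, $k_*\le\gamma n/8$, and the margins in (C.2) are at least $\gamma nD$.

The leading eigenvalue is at least $nD/2$. By the eigenvalue equation, the component of the leading unit eigenvector orthogonal to $\eta$ has norm at most $\gamma/4$. After a global sign change, its signs therefore have at most $\gamma^2n/16$ errors.

Suppose an iterate $z$ has $k\le\gamma n/4$ errors, so that $\eta^T(z-\eta)=-2k$. An index that is not bad can be wrong at the next step only if $|(E(z-\eta))_i|\ge\gamma nD/2$. There are at most $4k\|E\|^2/(\gamma nD/2)^2\le k/4$ such indices.

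The next iterate thus has at most $k_*+k/4\le\gamma n/4$ errors. The final error count is an integer bounded by $\frac43k_*+n^{-2}$, hence by $2k_*$. Taking $\gamma$ small finishes the proof. ∎

**Lemma C.2 (Information bound).** *Fix $\kappa,J>0$ and $c\in(0,1)$. Suppose $p/\log n\to\infty$, $b\to0$ and $(T/p)^{1/4}=O(b)$. Let coordinate $j$ have a $\kappa$-smooth noise law $F_j$. Let the quantizers be nonrandom, with $I_{\psi_{ij},F_j}(t)\le J$ for $|t|\le\kappa$. Draw $\eta$ uniformly, and independently draw*
$$\theta_j=b\tanh(\delta\xi_j/b),\qquad\xi_j\overset{iid}\sim N(0,1),\qquad\delta^2=\frac{(1-c)T}{Jp}.$$
*Then $\|\theta\|_\infty\le b$ and $\|\theta\|_2^2=(1+o_P(1))(1-c)T/J$. Moreover, $\mathbb P(\hat\eta=\pm\eta)\to0$, uniformly over such quantizers, noise laws and all estimators.*

*Proof.* We have $|\theta_j-\delta\xi_j|\le|\delta\xi_j|^3/(3b^2)$ and $\delta=O(b^2)$. Together with (1.1), this gives
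$$\|\theta_j-\delta\xi_j\|_{L^2}=O(\delta^2),\qquad p\delta^4=O(T^2/p)=o(\log n). \tag{C.3}$$
The claims about $\theta$ follow.

A *labelled sample of type $i$* is a uniform label together with the bits produced by $(\psi_{ij})_{j\le p}$. A *blank* of type $i$ is an independent labelled sample generated with $\theta=0$.

**Step 1. The likelihood of a blank.** Let $\mathcal D$ consist of at most $n_1=(1+o(1))n$ labelled samples of prescribed types. Let $\rho_j(t,y)$ be the likelihood ratio of bit $j$ of type $i$, at shift $t$ against shift $0$. It is positive on the common support.

The posterior of $\theta$ given $\mathcal D$ is a product measure. Relative to the blank law, a further labelled sample $(\eta_*,y)$ therefore has predictive density $\prod_j\bar\rho_j$, where
$$\bar\rho_j=\mathbb E[\rho_j(\eta_*\theta_j,y_j)\mid\mathcal D].$$
Put $\Lambda_i(\mathcal D)=-\sum_j\log\bar\rho_j$. We claim that, when it is evaluated at a blank,
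$$0\le\mathbb E\Lambda_i(\mathcal D)\le\log n,\qquad\mathbb P\big(\Lambda_i(\mathcal D)>(1-c/2)\log n\big)=o(1). \tag{C.4}$$

Condition on all labels. The terms of $\Lambda_i$ are then independent, and $\mathbb E\bar\rho_j=1$. Let $Z$ be the standardized Gaussian component of the noise. At shift zero,
$$\rho_j(t,y)=\mathbb E\big[e^{tZ/\sqrt\kappa-t^2/(2\kappa)}\mid y\big].$$
The score $S_j=\mathbb E[Z\mid y]/\sqrt\kappa$ satisfies $\mathbb ES_j^2\le J$. The function $\Phi(x)=(x+1/x-2)^2$ is convex on $(0,\infty)$. For $|t|\le b$, Jensen's inequality and Gaussian integration give
$$\|\rho_j(t,\cdot)-1-tS_j\|_{L^2}=O(t^2),\qquad\mathbb E\Phi(\rho_j(t,\cdot))=O(t^4).$$
Applying Jensen's inequality again, and using (C.3),
$$\big\|\bar\rho_j-1-\eta_*\delta\,\mathbb E[\xi_j\mid\mathcal D]\,S_j\big\|_{L^2}=O(\delta^2),\qquad\mathbb E\Phi(\bar\rho_j)=O(\delta^4).$$

The Fisher information of $\mathcal D$ about $\xi_j$ is at most $\mathcal I=n_1J\delta^2$. For a standard normal prior, the van Trees inequality [7] bounds every mean squared error below by $1/(1+\mathcal I)$. Hence $\mathbb E(\mathbb E[\xi_j\mid\mathcal D])^2\le\mathcal I/(1+\mathcal I)$. By (C.3) and (1.1),
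$$\sum_j\mathbb E(\bar\rho_j-1)^2\le\frac{(1-c)^2T^2}{(1-c)T+p/n_1}+o(\log n)\le(2-2c+o(1))\log n .$$

For each $\gamma>0$ and all $x>0$,
$$-\log x\le1-x+(\tfrac12+\gamma)(x-1)^2+C_\gamma\Phi(x),\qquad\log^2x\le2(x-1)^2+2\Phi(x).$$
These follow from Taylor's formula near $1$ and from $\max\{x-1-\log x,\ \log^2x\}\le x+1/x-2$.

For small $\gamma$ and large $n$, the conditional mean of $\Lambda_i$ is thus at most $(1-3c/4)\log n$. Its conditional variance is $O(\log n)$, so Chebyshev's inequality gives the tail bound in (C.4). Jensen's inequality shows that $\mathbb E\Lambda_i(\mathcal D)$ is nonnegative and does not decrease when $\mathcal D$ is enlarged.

**Step 2. One blank is undetectable.** Let $\mathcal B$ be the last $N=\lceil n/\log^3n\rceil$ indices. For $0\le k\le\lceil\log^2n\rceil$, let $\mathcal D_k$ consist of the first $n-N$ labelled samples followed by $k$ copies of the block $\mathcal B$, independent given $\theta$. Each $\mathcal D_k$ has $(1+o(1))n$ samples.

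The numbers $d_k=N^{-1}\sum_{i\in\mathcal B}\mathbb E\Lambda_i(\mathcal D_k)$ are nondecreasing and lie in $[0,\log n]$. Choose $k\ge1$ with $d_k-d_{k-1}\le1/\log n$. Let $P$ be the law of $\mathcal D_k$. Regard its last block as the actual samples indexed by $\mathcal B$.

For $i$ in this block define two laws:

- Under $Q_i$, sample $i$ is replaced by a blank.
- Under $\tilde Q_i$, the samples are generated in order from the conditional laws of $P$, except that a blank is drawn at position $i$.

Let $\mathcal D_{-i}$ be all samples other than $i$, and $\mathcal D_{<i}$ those preceding it. With $\Lambda_i$ evaluated at sample $i$,
$$\frac{dQ_i}{dP}=e^{\Lambda_i(\mathcal D_{-i})},\qquad V_i:=\frac{d\tilde Q_i}{dP}=e^{\Lambda_i(\mathcal D_{<i})}.$$
Monotonicity gives
$${\rm KL}(Q_i\|\tilde Q_i)=\mathbb E\Lambda_i(\mathcal D_{-i})-\mathbb E\Lambda_i(\mathcal D_{<i})\le\mathbb E\Lambda_i(\mathcal D_k)-\mathbb E\Lambda_i(\mathcal D_{k-1}).$$
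By Pinsker's inequality, the averages $Q=N^{-1}\sum_iQ_i$ and $\tilde Q=N^{-1}\sum_i\tilde Q_i$ satisfy ${\rm TV}(Q,\tilde Q)\to0$.

Under $P$ we have $\mathbb E[V_i\mid\mathcal D_{<i}]=1$. Split $V_i=V_i'+V_i''$, where $V_i'$ is the part on $\{V_i\le n^{1-c/2}\}$. Then $\mathbb E_P(V_i')^2\le n^{1-c/2}$, and $\mathbb E_PV_i''=o(1)$ by (C.4). The martingale differences $V_i'-\mathbb E[V_i'\mid\mathcal D_{<i}]$ are orthogonal, so
$$\mathbb E_P\Big|\frac1N\sum_{i\in\mathcal B}V_i-1\Big|\le\sqrt{n^{1-c/2}/N}+o(1)\to0 .$$
Hence ${\rm TV}(P,\tilde Q)\to0$, and therefore ${\rm TV}(P,Q)\to0$.

**Step 3. Several blanks.** The law $Q$ is obtained from $P$ by a Markov kernel that blanks a uniformly chosen index of the last block. Apply this kernel $h$ times, with $h$ fixed. The result is within $h\,{\rm TV}(P,Q)=o(1)$ of $P$.

With probability $1-o(1)$ the $h$ indices are distinct. Their labels are then uniform and independent of all bits, so any estimator succeeds with probability at most $2^{1-h}$. Thus $P(\hat\eta=\pm\eta)\le2^{1-h}+o(1)$ for every $h$. ∎

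**Lemma C.3 (Proxies).** *Let $W$ have variance $v$ and an even density supported in $[-A,A]$ that is nonincreasing in $|x|$. Then $W$ has proxy $\max\{v,A^2/5\}$. In particular, a centered uniform variable has proxy equal to its variance, and $W_u$ has proxy $1/(K_2(1-u^2))$.*

*Proof.* By Khintchine's representation, $W$ has the law of $LU$, where $U\sim{\rm Unif}[-1,1]$ is independent of $L\in[0,A]$. Then $\mathbb EL^2=3v$. Put $w=\max\{v,A^2/5\}$. For $k\ge1$,
$$\mathbb EW^{2k}\le\frac{3vA^{2k-2}}{2k+1}\le\frac{3\cdot5^{k-1}}{2k+1}\,w^k\le(2k-1)!!\,w^k .$$
Summing the moment series proves the first claim. A uniform variable has $v=A^2/3$, which gives the second.

For $W_u$, definition (2.1) gives $(1-u^2)v(u)\le1/K_2$. Since $\log^2(1-u)\le u^2/(1-u)$, we also have $(1-u^2)A_u^2/5\le2/5$. It remains to check that $2/5<1/K_2$. The power series of $v$ has positive coefficients and begins
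$$v(u)=\tfrac13+\tfrac14u+\tfrac{11}{60}u^2+\tfrac5{36}u^3+\tfrac{137}{1260}u^4+\tfrac7{80}u^5+\cdots .$$
At $u=0.45$ these six terms sum to more than $0.5016$. Therefore $1/K_2>0.7975\cdot0.5016>2/5$. ∎
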